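\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dint}{\mathring{D}}
\newcommand{\hilbertsos}{\texttt{Hilbertsos}}
\newcommand{\reznicksos}{\texttt{Reznicksos}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{On the Degree of Zero-Free Denominators in Hilbert-Artin's Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
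We study the degree of the denominator in a Hilbert-Artin's representation of a non-negative polynomial, when this denominator must have no real zeros. Algorithm \hilbertsos{} of Magron and Safey El Din, which computes exact representations from strictly feasible semidefinite programs, only returns such denominators.

We prove that their degree cannot be bounded in terms of the number $n$ of variables and the degree $d$ alone. For explicit sextics in five variables with integer coefficients of bit size $\bigo(\tau)$, the least degree has order $\tau^2$. Next, for all $n\geq 13$ and even $d\geq 6$, we build polynomials with the same coefficient size for which it has order $\tau^2 4^N$, where $N\geq\binom{n+d}{d}^{c}$ and $c>0$ is an absolute constant. This is at least doubly exponential in $n$ when $d\geq n$. In the same range, the Reznick's degree of these polynomials is finite and at least triply exponential in $n$. All our polynomials vanish on a line and lead to strictly feasible programs. They also have a denominator of degree four with real zeros, so our bounds do not extend to unrestricted denominators.
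\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $f$ be a polynomial of degree $d$ in $n$ variables with integer coefficients. By \citet{Artin}, $f$ is non-negative on $\R^n$ if and only if there is a nonzero sum of squares (SOS) $\sigma$ such that $\sigma f$ is an SOS. We call $\sigma$ a \emph{denominator} of $f$, and we say that it is \emph{zero-free} if it has no zero in $\R^n$. A zero-free denominator exists exactly when $f$ is a sum of squares of rational functions defined on the whole of $\R^n$. This paper is about the degree of such denominators.

The question comes from the computation of exact certificates. Once a bound $2D$ on $\deg\sigma$ is fixed, the Gram matrices of $\sigma$ and $\sigma f$ are the solutions of a semidefinite program (SDP). Algorithm \hilbertsos{} of \citet[Section~4.2]{MS} solves a perturbation of this program numerically, and uses the perturbation to cancel the rounding errors. This requires both Gram matrices to be positive definite, so the resulting denominator is zero-free. The cost of the algorithm is expressed in terms of $D$. The only estimate mentioned there for $D$ is the bound of \citet{LPR}, a tower of five exponentials in $n$ and $d$. However, that bound allows the denominator to vanish at the zeros of $f$. One may thus ask how large $D$ has to be for \hilbertsos, and how much is lost by requiring strict feasibility.

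To our knowledge, the best previous lower bounds for zero-free denominators are those which hold for all denominators. \citet{BGP} give quartics whose denominators have degree at least linear in $n$, and \citet{GKZ} certify lower bounds for particular polynomials by computer. The singly exponential bound of \citet{GV} concerns a different object, namely Positivstellensatz refutations of polynomial systems. It is also classical that a zero-free denominator may not exist, since all denominators can share a real zero, called a bad point \citep{Delzell,Benoist}.

More is known when the denominator is prescribed. \citet{Reznick95} shows that a power of $X_1^2+\dots+X_n^2$ works for each positive definite form. The exponent is in general not bounded in terms of $n$ and $d$ \citep{Reznick05}. For denominator-free certificates on compact sets, the absence of uniform degree bounds is established by \citet{Stengle} and \citet{Scheiderer}; see \citet{Blomenhofer} and \citet{ZG} for recent quantitative results. These results do not apply when the denominator may be adapted to $f$.

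\textit{Main contributions.} In Section~\ref{sec:approx}, we show that no function of $n$ and $d$ bounds the degree of zero-free denominators, even for inputs whose SDP is strictly feasible for some $D$. We give sextics in five variables, with coefficients of bit size $\bigo(\tau)$, for which the least degree of a zero-free denominator and the least strictly feasible $D$ both have order $\tau^2$ (Theorem~\ref{th:five}).

Our main result is Theorem~\ref{th:main}, in Section~\ref{sec:double}. For all $n\geq13$, even $d\geq 6$ and $\tau\geq1$, we build a polynomial with coefficients of bit size $\bigo(\tau)$ for which these two quantities have order
\[
\tau^2\,4^{N},\qquad\text{with}\quad N\geq\binom{n+d}{d}^{c},
\]
where $c>0$ is an absolute constant. This is $\tau^2\,2^{2^{\Omega(n)}}$ for $d\geq n$, and $\tau^2\,2^{d^{\Omega(n)}}$ for $d\geq n^2$. The polynomial vanishes on a line, and the lower bound holds for every denominator which is nonzero at some point of this line. On the other hand, one fixed quartic, which vanishes on the line, is a denominator of all our polynomials. Strict feasibility can therefore raise the degree from four to a doubly exponential value. No choice of SDP solver or rounding procedure avoids this. For the same reason, we obtain no new lower bound for unrestricted denominators.

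In Section~\ref{sec:reznick}, we show that the homogenizations of the same polynomials have Reznick's representations, but only with an exponent $2^{\Omega(\tau2^N)}$. These forms are not positive definite.

The proofs start from the classical way to detect bad points, which is to keep the terms of lowest order in an SOS identity. Along a line of zeros, this yields a Gram matrix that depends rationally on the point $y$ of the line. We arrange for one of its entries to be forced close to $|y|$, and we apply the theorem of \citet{Newman} on rational approximation. The use of approximation theory for degree lower bounds goes back to \citet{Stengle}. To make the tolerance very small, we embed in the Gram matrix a homogeneous version of Khachiyan's repeated squaring SDP \citep[see][]{PT}. Repeated squaring was used by \citet{ODonnell} and \citet{RW} to force large coefficients in constrained SOS proofs.

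\section{Preliminaries}
\label{sec:prelim}

We write $\N^n_D$ for the set of $\alpha\in\N^n$ with $|\alpha|:=\alpha_1+\dots+\alpha_n\leq D$. The support of a polynomial $f$ is denoted by $\supp(f)$, and its Newton polytope by $\mathcal{C}(f)$. Let $\Sigma$ be the cone of sums of squares of real polynomials. The notation $u\succeq v$ means that $u-v\in\Sigma$. This relation is preserved by sums and by multiplication with elements of $\Sigma$. On quadratic forms, it is the usual semidefinite order.

As in \citet[Section~4.2]{MS}, we attach to $f$ and $D\in\N$ the set
\[
Q_D:=\tfrac12\conv\bigl(\supp(f)+\N^n_{2D}\bigr)\cap\N^n .
\]
We say that $\sigma$ is \emph{strictly feasible of order $D$} for $f$ if $\sigma$ has a positive definite Gram matrix indexed by $\N^n_D$, and $\sigma f$ has one indexed by $Q_D$. This is the condition on which \hilbertsos{} relies. Let $\Dint(f)$ be the least $D$ for which such a $\sigma$ exists. A strictly feasible $\sigma$ is a zero-free denominator of degree $2D$.

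We will use three classical results.

\begin{theorem}[{\citealp[Theorem~1]{Reznick78}}]
\label{th:np}
If $f=\sum_j\varphi_j^2$, then $\mathcal{C}(\varphi_j)\subseteq\frac12\mathcal{C}(f)$ for all $j$.
\end{theorem}

\begin{theorem}[{\citealp[Section~7]{CLR}}]
\label{th:matrix}
Let $Y$ be a single variable. A quadratic form with coefficients in $\R[Y]$ which is positive semidefinite for every real value of $Y$ is a sum of squares of linear forms with coefficients in $\R[Y]$.
\end{theorem}

\begin{theorem}[\citealp{Newman}]
\label{th:newman}
Let $\nu\geq5$, and let $R$ range over the quotients of two real univariate polynomials of degree at most $\nu$. Then
\[
\tfrac12\exp(-9\sqrt\nu)\;\leq\;\min_R\,\max_{y\in[-1,1]}\bigl|R(y)-|y|\bigr|\;\leq\;3\exp(-\sqrt\nu).
\]
\end{theorem}

It will be convenient to view Gram matrices as quadratic forms. Let $P$ be a polytope whose vertices are exponents of monomials in some variables $X$, and let $\A$ be its set of lattice points. Take one indeterminate $\xi_\alpha$ for each $\alpha\in\A$. For a quadratic form $\Gamma$ in these indeterminates, $\ev(\Gamma)$ is the polynomial obtained by substituting $X^\alpha$ for $\xi_\alpha$. A \emph{relation} is a real quadratic form $\Lambda$ with $\ev(\Lambda)=0$. The \emph{restriction} of a form to a subset of $\A$ is obtained by setting the other indeterminates to zero.

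\begin{lemma}
\label{th:face}
The restriction of a relation to the lattice points of a face $P'$ of $P$ is a relation.
\end{lemma}
\begin{proof}
For $\alpha,\beta\in\A$, one has $\alpha+\beta\in2P'$ if and only if $\alpha,\beta\in P'$. Hence the restriction of $\Lambda$ evaluates to the part of $\ev(\Lambda)$ supported in $2P'$, which is zero.
\end{proof}

\begin{lemma}
\label{th:binary}
Let $B(u,v)$ be a binary form of degree $D$ which is positive on the segment $u,v\geq0$, $u+v=1$. There is $c>0$ such that $B(G,W)\succeq c\,(G+W)^D$ for all $G,W\in\Sigma$.
\end{lemma}
\begin{proof}
For small $c>0$, the form $B-c(u+v)^D$ is still positive on the segment. It is thus the product of a positive constant, linear forms with positive coefficients, and positive definite quadratic forms. Each factor is an SOS when evaluated at $(G,W)$.
\end{proof}

\section{Hilbert-Artin's representations and rational approximation}
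\label{sec:approx}

This section relates the denominators of certain polynomials to the rational approximations of $|y|$. From now on, the $n$ variables are $X=(X_1,\dots,X_{n-1})$ and $Y$, and the \emph{axis} is the line $X=0$. The polytope $P\subset\R^{n-1}$ lies in the hyperplane $|\alpha|=a$, and $\A$ is its set of lattice points. We set
\[
G:=\sum_{i=1}^{n-1}X_i^2,\qquad W:=1+Y^2,\qquad t:=\sum_{|\alpha|=a+1}X^{2\alpha},
\]
and we consider polynomials of degree $d=2a+2$ of the shape
\begin{equation}
\label{eq:shape}
f=g+t,\qquad \supp(g)\subseteq(\A+\A)\times\{0,1,2\}.
\end{equation}

\subsection{Preliminary results}

We first give a sufficient condition for strict feasibility. Let
\[
E_D:=W^{D+1}\sum_{\alpha\in\A}X^{2\alpha}+G^{a+1}(G+W)^D .
\]

\begin{lemma}
\label{th:ED}
Let $f$ be as in~\eqref{eq:shape} and $\deg\sigma\leq2D$. If $\sigma\succeq c\,(G+W)^D$ and $\sigma f\succeq c\,E_D$ for some $c>0$, then $\sigma$ is strictly feasible of order $D$ for $f$.
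\end{lemma}
\begin{proof}
The polynomial $(G+W)^D$ is a combination, with positive coefficients, of the squares of all monomials of degree at most $D$. This gives the Gram matrix of $\sigma$.

Let $(\alpha,j)\in Q_D$. By~\eqref{eq:shape}, one has $|\alpha|+j\leq a+1+D$ and $|\alpha|\geq a$. If $|\alpha|=a$, then $\alpha\in P$, so $\alpha\in\A$. In all cases, $X^{2\alpha}Y^{2j}$ occurs in $E_D$, which is a positive combination of squares of monomials. Hence, for some $c'>0$,
\[
\sigma f=c'\sum_{(\alpha,j)\in Q_D}(X^{\alpha}Y^{j})^2+\sum_i\varphi_i^2 .
\]
By Theorem~\ref{th:np}, each $\varphi_i$ is supported in $Q_D$. The Gram matrix of this decomposition is positive definite.
\end{proof}

The next result extends a denominator of $g$ which only involves $Y$ to a strictly feasible denominator of $f$, at no cost in degree.

\begin{proposition}
\label{th:lift}
Let $f$ be as in~\eqref{eq:shape}, $D\geq1$, and let $\omega\in\R[Y]$ have degree at most $2D$. Assume that, for some $c>0$,
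\[
\omega\succeq c\,W^D\qquad\text{and}\qquad\omega g\succeq c\,W^{D+1}\sum_{\alpha\in\A}X^{2\alpha}.
\]
Then $\omega f\in\Sigma$, and $\sigma:=\omega+\eta G^D$ satisfies the hypotheses of Lemma~\ref{th:ED} for all small enough $\eta>0$.
\end{proposition}
\begin{proof}
The first claim follows from $\omega f=\omega g+\omega t$. After decreasing $c$, we may assume that $t\succeq c\,G^{a+1}$. Each monomial of $g$ is a product of two monomials whose squares occur in $G^aW$. Thus $g\succeq-C\,G^aW$ for some $C>0$. Expanding $\sigma f=\omega g+\omega t+\eta G^Dg+\eta G^Dt$, we get
\[
\sigma f\succeq c\,W^{D+1}\sum_{\alpha\in\A}X^{2\alpha}+G^{a+1}B(G,W),\qquad B(u,v):=c^2v^D+\eta\,u^{D-1}(cu-Cv).
\]
Consider the segment of Lemma~\ref{th:binary}. At its points with $cu>Cv$, the form $B$ is positive for every $\eta>0$. At the other points, one has $v\geq c/(c+C)$, so $B$ is positive at all of them for small $\eta$. It remains to apply Lemma~\ref{th:binary} to $B$ and to $cv^D+\eta u^D$.
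\end{proof}

\subsection{A Gram matrix which computes an absolute value}

A \emph{level} is the set of exponents of six monomials $T\,U_jU_k$, with $1\leq j<k\leq4$. Here $(U_1,\dots,U_4)$ is a quadruple of distinct variables among the $X_i$, and $T$ is a monomial in the remaining $X_i$, called the \emph{tag}. We denote the six corresponding indeterminates by $\xi_{jk}$, and we use the linear coordinates
\[
p=\xi_{12}+\xi_{34},\quad \bar p=\xi_{12}-\xi_{34},\quad
q=\xi_{13}+\xi_{24},\quad \bar q=\xi_{13}-\xi_{24},\quad
m=\xi_{14},\quad \bar m=\xi_{23}.
\]
The only coincidence among products of two monomials of a level comes from the three factorizations of $T^2U_1U_2U_3U_4$. The relations supported on a level are therefore the forms
\begin{align*}
\Lambda(r,w)&:=-4r\,\xi_{12}\xi_{34}-4w\,\xi_{13}\xi_{24}+4(r+w)\,\xi_{14}\xi_{23}\\
&\phantom{:}=r(\bar p^2-p^2)+w(\bar q^2-q^2)+4(r+w)\,m\bar m,\qquad r,w\in\R .
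\end{align*}
Let $\mu:=m-\bar m$ and, for $y\in\R$,
\[
s(y):=\frac{2y}{1+y^2}\in[-1,1],\qquad
\Psi_y:=p^2+q^2+s(y)\,\bar p\bar q+\frac{4m^2+4y^2\bar m^2}{1+y^2}.
\]

\begin{lemma}
\label{th:abs}
Let $0<\eps\leq1$ and $y,r,w\in\R$. Set $\Gamma:=\Psi_y+\eps\mu^2+\Lambda(r,w)$ and $e:=r+w-|s(y)|$.

(i) If $\Gamma\succeq0$, then $0\leq e\leq4\sqrt\eps$.

(ii) If $r=w$ and $0<e\leq\eps/4$, then $\Gamma\succeq\frac e2\sum_{j<k}\xi_{jk}^2$.
\end{lemma}
\begin{proof}
Write $s=s(y)$, $\kappa=(1+y^2)^{-1/2}$ and $\bar\kappa=|y|\kappa$. Then $\kappa^2+\bar\kappa^2=1$, $2\kappa\bar\kappa=|s|$ and $1\leq\kappa+\bar\kappa\leq\sqrt2$. The form $\Gamma$ splits into three parts in disjoint coordinates:
\begin{align*}
\Gamma={}&\bigl[(1-r)p^2+(1-w)q^2\bigr]+\bigl[r\bar p^2+s\,\bar p\bar q+w\bar q^2\bigr]\\
&+\bigl[4(\kappa m+\bar\kappa\bar m)^2+\eps(m-\bar m)^2+4e\,m\bar m\bigr].
\end{align*}

(i) The second part gives $r,w\geq0$ and $4rw\geq s^2$, whence $e\geq0$. Let $\delta=\sqrt\eps$, and evaluate the third part at $m=\bar\kappa+\delta$, $\bar m=-\kappa-\delta$. At this point, $|\kappa m+\bar\kappa\bar m|\leq\delta$, $(m-\bar m)^2\leq(\sqrt2+2)^2<12$ and $-m\bar m\geq\delta$. Thus $4e\delta\leq4\delta^2+12\delta^2$, that is, $e\leq4\delta$.

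(ii) Here $r=w=(|s|+e)/2\leq5/8$, so the first part is at least $\frac e2(p^2+q^2)$. The second one is at least $\frac e2(\bar p^2+\bar q^2)$. The form $4(\kappa m+\bar\kappa\bar m)^2+\eps(m-\bar m)^2$ has determinant $4\eps(\kappa+\bar\kappa)^2\geq4\eps$ and trace $4+2\eps\leq6$. Its eigenvalues are thus at least $2\eps/3\geq8e/3$. Since $4e\,m\bar m\geq-2e(m^2+\bar m^2)$, the third part is at least $\frac e2(m^2+\bar m^2)$. Finally, the sum of the squares of the six coordinates is at least $\sum\xi_{jk}^2$.
\end{proof}

\begin{example}
\label{ex:F}
Take the tag $T=1$, and read $p,\bar p,\dots$ as polynomials, so that $p=U_1U_2+U_3U_4$, and so on. Then $\ev(W\Psi_Y)$ is the sextic
\[
F:=(1+Y^2)(p^2+q^2)+2Y\bar p\bar q+4m^2+4Y^2\bar m^2 .
\]
For each real value $y$ of $Y$, it has an SOS decomposition which involves $|y|$:
\[
F=(1+y^2-|y|)(p^2+q^2)+|y|\bigl(\bar p+\sgn(y)\,\bar q\bigr)^2+4\bigl(m+|y|\bar m\bigr)^2 .
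\]
The absolute value disappears after multiplication by the quartic $h:=p^2+q^2+4m^2$. Indeed, the identities $\bar p^2=p^2-4m\bar m$ and $\bar q^2=q^2-4m\bar m$ yield
\begin{equation}
\label{eq:quartic}
hF=(h+Y\bar p\bar q)^2+Y^2\Bigl(p^4+p^2q^2+q^4+(p^2+q^2)\bigl((2m+\bar m)^2+3\bar m^2\bigr)\Bigr).
\end{equation}
\end{example}

\subsection{Degree analysis}

Assume that $\A$ contains a level $\A_0$, with tag $T$. From now on, $\Psi_y$, $\mu$, $F$ and $h$ refer to this level, and its relations are written $\Lambda_0(r,w)$. Given a positive semidefinite form $\Phi$ in the $\xi_\alpha$, $\alpha\in\A$, we define
\begin{equation}
\label{eq:f}
g:=\ev\bigl(W(\Psi_Y+\Phi)\bigr)=T^2F+W\ev(\Phi),\qquad f:=g+t .
\end{equation}
This polynomial has the shape~\eqref{eq:shape}. By~\eqref{eq:quartic}, both $hg$ and $hf$ are SOS. In particular, $g$ is non-negative, and the real zeros of $f$ are exactly the points of the axis.

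The role of $\Phi$ is to supply the term $\eps\mu^2$ of Lemma~\ref{th:abs}. For $0<\eps\leq1$, the next two conditions say that it supplies at most, respectively at least, this amount.
\begin{itemize}
\item[$(L_\eps)$] If $y\in\R$ and $\Lambda$ is a relation with $\Psi_y+\Phi+\Lambda\succeq0$, then the restriction of $\Lambda$ to $\A_0$ is a relation $\Lambda_0(r,w)$, and $\Psi_y+\eps\mu^2+\Lambda_0(r,w)\succeq0$.
\item[$(U_\eps)$] There are a relation $\Lambda'$ and $c>0$ such that $\Phi+\Lambda'\succeq\eps\mu^2+c\sum_{\alpha\in\A\setminus\A_0}\xi_\alpha^2$.
\end{itemize}

\begin{proposition}
\label{th:lower}
Assume $(L_\eps)$. Let $\sigma$ be a denominator of $f$ such that $\omega:=\sigma(0,Y)$ is not the zero polynomial. Then there is $J\in\R[Y]$, with $\deg J\leq\deg\omega+2$, such that
\begin{equation}
\label{eq:approx}
0\leq\frac{J(y)}{(1+y^2)\,\omega(y)}-|s(y)|\leq4\sqrt\eps\qquad\text{whenever }\omega(y)\neq0 .
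\end{equation}
Moreover, $\deg\sigma\geq\frac1{400}\ln^2(1/\eps)-5$.
\end{proposition}
\begin{proof}
Write $\sigma f=\sum_j\varphi_j^2$, and grade polynomials by their degree in $X$. The product $\sigma f$ has no component of degree less than $2a$, so no $\varphi_j$ has a component of degree less than $a$. Comparing the components of degree $2a$ gives $\omega g=\sum_j\psi_j^2$, where $\psi_j$ is the component of degree $a$ of $\varphi_j$. By Theorem~\ref{th:np},
\[
\psi_j=\sum_{\alpha\in\A}\psi_{j\alpha}(Y)X^\alpha,\qquad 2\deg\psi_{j\alpha}\leq\deg\omega+2 .
\]
Set $\Gamma_Y:=\sum_j\bigl(\sum_\alpha\psi_{j\alpha}(Y)\,\xi_\alpha\bigr)^2$, so that $\ev(\Gamma_Y)=\omega g$.

Let $\omega(y)\neq0$. Then $\omega(y)>0$, and~\eqref{eq:f} shows that
\[
\frac{\Gamma_y}{(1+y^2)\,\omega(y)}=\Psi_y+\Phi+\Lambda
\]
for some relation $\Lambda$ depending on $y$. The left-hand side is positive semidefinite. By $(L_\eps)$ and Lemma~\ref{th:abs}~(i), the restriction $\Lambda_0(r,w)$ of $\Lambda$ satisfies $0\leq r+w-|s(y)|\leq4\sqrt\eps$. Let $\gamma(Y)$ and $\phi$ be the coefficients in $\Gamma_Y$ and $\Phi$ of the product $\xi_{14}\xi_{23}$ of $\A_0$. This product does not occur in $\Psi_y$, so
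\[
\frac{\gamma(y)}{(1+y^2)\,\omega(y)}=\phi+4(r+w).
\]
Hence~\eqref{eq:approx} holds with $J:=(\gamma-\phi W\omega)/4$.

Multiplying~\eqref{eq:approx} by $(1+y^2)/2$, we see that $J/(2\omega)$ is within $4\sqrt\eps$ of $|y|$ at all but finitely many points of $[-1,1]$. It thus has no pole there, and the estimate holds on the whole interval. Theorem~\ref{th:newman} with $\nu:=\deg\sigma+5$ gives $\exp(-9\sqrt\nu)\leq8\sqrt\eps$. Since $\ln8<\sqrt5$, we obtain $\frac12\ln(1/\eps)\leq10\sqrt\nu$, which is the last claim.
\end{proof}

\begin{proposition}
\label{th:upper}
Assume $(U_\eps)$. Let $D\geq1$, and let $R=R_1/R_2$ be within $\eps/12$ of the absolute value on $[-1,1]$, where $R_1,R_2$ have degree at most $D$ and $R_2>0$ on $[-1,1]$. Then $\omega:=W^DR_2(2Y/W)$ satisfies the hypotheses of Proposition~\ref{th:lift}. Consequently, $\Dint(f)\leq\lceil\ln^2(36/\eps)\rceil$.
\end{proposition}
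\begin{proof}
Clearly $\omega$ is a polynomial of degree at most $2D$, and $\omega\geq c_1W^D$ on $\R$ for some $c_1>0$. As this inequality is univariate, $\omega\succeq c_1W^D$. Let $r(y):=\frac12\bigl(R(s(y))+\eps/6\bigr)$, so that $2r(y)-|s(y)|$ lies in $[\eps/12,\eps/4]$. By Lemma~\ref{th:abs}~(ii) and $(U_\eps)$, there is $c_2>0$ such that, for all $y\in\R$,
\[
\Psi_y+\Phi+\Lambda'+\Lambda_0\bigl(r(y),r(y)\bigr)\succeq c_2\sum_{\alpha\in\A}\xi_\alpha^2 .
\]
Let $\Gamma_y$ be the left-hand side multiplied by $(1+y^2)\,\omega(y)$. Its coefficients are polynomials in $y$, and $\ev(\Gamma_Y)=\omega g$. By Theorem~\ref{th:matrix}, the form $\Gamma_Y-c_1c_2W^{D+1}\sum_\alpha\xi_\alpha^2$ is an SOS. Applying $\ev$ gives the second hypothesis of Proposition~\ref{th:lift}.

For $D=\lceil\ln^2(36/\eps)\rceil\geq5$, one has $3\exp(-\sqrt D)\leq\eps/12$. A suitable $R$ is then provided by Theorem~\ref{th:newman}, after reduction to lowest terms. We conclude by Proposition~\ref{th:lift} and Lemma~\ref{th:ED}.
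\end{proof}

We can now rule out any bound depending only on $n$ and $d$.

\begin{theorem}
\label{th:five}
Let $\tau\geq1$ be an integer and let $F$, $h$ be as in Example~\ref{ex:F}, with $U_j=X_j$. The sextic
\[
f_\tau:=2^\tau\Bigl(F+\sum_{|\alpha|=3}X^{2\alpha}\Bigr)+(1+Y^2)(X_1X_4-X_2X_3)^2\in\Z[X_1,\dots,X_4,Y]
\]
satisfies $\Dint(f_\tau)\leq(\tau+4)^2$, and $h$ is one of its denominators. Every denominator of $f_\tau$ which does not vanish identically on the axis has degree at least $\tau^2/900-5$.
\end{theorem}
\begin{proof}
A level is the set of all lattice points of its convex hull, so we may take $\A=\A_0$. With $\eps=2^{-\tau}$ and $\Phi=\eps\mu^2$, both $(L_\eps)$ and $(U_\eps)$ hold trivially, and $f_\tau$ is $2^\tau$ times the polynomial~\eqref{eq:f}. Apply Propositions~\ref{th:lower} and~\ref{th:upper}, using $(\ln2)^2/400>1/900$ and $\ln36<4$.
\end{proof}

\section{Doubly exponential degrees}
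\label{sec:double}

In Theorem~\ref{th:five}, the small number $\eps$ is written in the input. We now generate it inside the Gram matrix, by a long sequence of levels, each of which performs one squaring.

\subsection{Chains of levels}

Let $\A_0,\dots,\A_N$ be pairwise disjoint levels of the same degree $a$. Let $P$ be the convex hull of their union, and $\A$ the set of all lattice points of $P$. We call this sequence a \emph{chain of length $N$} if, for $1\leq i\leq N$:
\begin{itemize}
\item[(a)] the quadruples of $\A_{i-1}$ and $\A_i$ are disjoint, and none of these eight variables occurs in the two tags;
\item[(b)] $\conv(\A_{i-1}\cup\A_i)$ is a face of $P$.
\end{itemize}
The coordinates and relations of $\A_i$ are written $p_i,\bar p_i,\dots$ and $\Lambda_i(r,w)$.

\begin{lemma}
\label{th:relations}
Let $\Lambda$ be a relation on the set $\A$ of a chain of length $N\geq1$. There are real numbers $r_0,w_0,\dots,r_N,w_N$ such that, for $1\leq i\leq N$, the restriction of $\Lambda$ to $\A_{i-1}\cup\A_i$ equals $\Lambda_{i-1}(r_{i-1},w_{i-1})+\Lambda_i(r_i,w_i)$.
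\end{lemma}
\begin{proof}
Let $U$ and $V$ be the quadruples of $\A_{i-1}$ and $\A_i$. Consider a convex combination of $\A_{i-1}\cup\A_i$ with total weight $\lambda$ on $\A_{i-1}$. By~(a), its four exponents of $U$ lie in $[0,\lambda]$ and sum to $2\lambda$. If they are integers, then $\lambda\in\{0,1\}$. Hence the lattice points of the face in~(b) are exactly $\A_{i-1}\cup\A_i$, and the restriction of $\Lambda$ is a relation by Lemma~\ref{th:face}.

A product of two monomials of these levels has bidegree $(4,0)$, $(2,2)$ or $(0,4)$ in $(U,V)$. The $36$ products of bidegree $(2,2)$ are pairwise distinct. So the restriction is the sum of a relation on $\A_{i-1}$ and a relation on $\A_i$. Each summand is the restriction of $\Lambda$ to one level, so it does not depend on the neighboring level considered.
\end{proof}

\begin{lemma}
\label{th:long}
There is an absolute constant $c>0$ with the following property. For $n\geq13$ and even $d\geq6$, there is a chain of degree $a=d/2-1$ in $n-1$ variables whose length satisfies $N\geq2$ and $N\geq\binom{n+d}{d}^c$.
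\end{lemma}
\begin{proof}
For $d=6$, take $N=\lfloor(n-5)/4\rfloor$, with pairwise disjoint quadruples and all tags equal to $1$. The face in~(b) is obtained by requiring all other variables to have exponent zero. The bound holds since $\binom{n+6}{6}$ is polynomial in $n$.

For $d\geq8$, set $k:=n-9\geq4$ and $b:=a-2\geq1$. Split $X$ into two quadruples $U$, $V$ and $k$ further variables $Z$. Let $\Pi$ be a polytope with vertices in $\{u\in\N^k:|u|=b\}$, and let $u_0,\dots,u_N$ be a simple path in its graph. Give $\A_i$ the tag $Z^{u_i}$, and the quadruple $U$ or $V$ according to the parity of $i$. Then~(a) is clear. A linear function whose minimum on $\Pi$ is attained exactly on the edge $[u_{i-1},u_i]$ is minimal at no other $u_j$. Applied to the exponents of $Z$, it proves~(b).

Let $\ell(k,b)$ be the largest number of vertices of such a path, over all $\Pi$. This function is non-decreasing in both arguments, as one can add zero coordinates or translate $\Pi$. Moreover,
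\[
\ell(k,1)\geq k,\qquad \ell(3,l^2)\geq l+1,\qquad \ell(k+k',b+b')\geq\ell(k,b)\,\ell(k',b').
\]
The first inequality comes from the simplex. For the second one, take the points $\bigl((l-j)^2,\,2j(l-j),\,j^2\bigr)$ with $0\leq j\leq l$, which lie in this order on a parabola. The third one comes from the product of two polytopes, since a product of two paths is a grid, and a grid has a Hamiltonian path.

If $k\geq3b$, we deduce $\ell(k,b)\geq\lfloor k/b\rfloor^b$. Otherwise, with $j:=\lfloor k/3\rfloor$ and $l:=\lfloor\sqrt{b/j}\rfloor\geq1$, we deduce $\ell(k,b)\geq(l+1)^j\geq\max(2,\sqrt{b/j})^j$. In both cases, $\ln\ell(k,b)$ is at least a positive absolute constant times
\[
H:=\min(k,b)\,\ln\frac{2\max(k,b)}{\min(k,b)} .
\]
On the other hand, $n\leq8k$ and $d\leq8b$, so $\ln\binom{n+d}{d}\leq\ln\binom{8k+8b}{8b}=\bigo(H)$. Since $\ell(k,b)\geq4$, the length $N=\ell(k,b)-1$ is at least $\sqrt{\ell(k,b)}\geq 2$, and the claim follows.
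\end{proof}

\subsection{Repeated squaring along a chain}

Fix a chain of length $N\geq2$ and an integer $K\geq2$. Let $\A'$ be the set of points of $\A$ which belong to none of $\A_0,\dots,\A_N$. Recall that $\mu=m_0-\bar m_0$, and define
\begin{align}
\label{eq:Phi}
\Phi:={}&(\bar q_1-\mu)^2+(p_1-K\mu)^2
+\sum_{i=1}^{N-1}\Bigl[(\bar p_i-m_i)^2+(p_{i+1}-m_i)^2+(\bar q_{i+1}-\bar m_i)^2\Bigr]\nonumber\\
&+\sum_{i=1}^Nq_i^2+m_N^2+\bar m_N^2+\sum_{\alpha\in\A'}\xi_\alpha^2 .
\end{align}

\begin{proposition}
\label{th:L}
The form~\eqref{eq:Phi} satisfies $(L_\eps)$ for $\eps=K^{-2^{N-1}}$.
\end{proposition}
\begin{proof}
Suppose that $\Gamma:=\Psi_y+\Phi+\Lambda\succeq0$, and let $r_i,w_i$ be as in Lemma~\ref{th:relations}. We evaluate $\Gamma$ at vectors supported on two consecutive levels, where $\Lambda$ is known. All coordinates which are not mentioned are zero.

The vector $\bar p_N=1$ gives $r_N\geq0$, and the vector $q_N=1$ gives $w_N\leq1$. For $1\leq i<N$, take $\bar p_i=m_i=p_{i+1}=u$ and $\bar m_i=\bar q_{i+1}=v$. Both $\Psi_y$ and $\Phi$ vanish there, so
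\[
(r_i-r_{i+1})\,u^2+4(r_i+w_i)\,uv+w_{i+1}\,v^2\geq0\qquad\text{for all }u,v\in\R .
\]
It follows that $r_1\geq\dots\geq r_N\geq0$, that $w_2,\dots,w_N\geq0$, and that
\begin{equation}
\label{eq:squaring}
r_1w_{i+1}\geq(r_i-r_{i+1})\,w_{i+1}\geq4(r_i+w_i)^2,\qquad1\leq i<N .
\end{equation}
Finally, take any vector on $\A_0$ and extend it by $\bar q_1=\mu$ and $p_1=K\mu$. Again $\Phi$ vanishes, and we obtain
\[
\Psi_y+\Lambda_0(r_0,w_0)+\rho\,\mu^2\succeq0,\qquad\rho:=w_1-K^2r_1 .
\]
It remains to prove that $\rho\leq\eps$, and we may assume that $\rho>0$. Then $w_1>0$, and~\eqref{eq:squaring} for $i=1$ gives $r_1>0$. The ratios $\theta_i:=w_i/r_1$ satisfy $\theta_1>K^2$ and, by~\eqref{eq:squaring}, $\theta_{i+1}\geq\theta_i^2$. Therefore
\[
1\geq w_N\geq r_1\theta_1^{2^{N-1}}=w_1\theta_1^{2^{N-1}-1}\geq\rho\,K^{2^N-2}\geq\rho\,K^{2^{N-1}} .\qedhere
\]
\end{proof}

\begin{proposition}
\label{th:U}
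The form~\eqref{eq:Phi} satisfies $(U_\eps)$ for $\eps=(32K)^{-2^N}$.
\end{proposition}
\begin{proof}
Take $\Lambda':=\sum_{i=1}^N\Lambda_i(r_i,w_i)$, with $r_i:=4^{-i}\eps$ and $w_i:=2^{-8}(32K)^{2^i}r_i$. These numbers satisfy
\[
0<r_i\leq w_i\leq2^{-10},\qquad w_1=4K^2r_1,\qquad r_iw_{i+1}=64w_i^2 .
\]
The form $\Phi+\Lambda'-\eps\mu^2$ only depends on $\mu$ and on the coordinates outside $\A_0$. It is a sum of forms in disjoint groups of these variables, and it suffices to check that each of them is positive definite. We complete squares with the identity
\[
(u-v)^2+\lambda u^2=(1+\lambda)\Bigl(u-\frac v{1+\lambda}\Bigr)^2+\frac\lambda{1+\lambda}\,v^2,\qquad\lambda>-1 .
\]
We also use that $\frac\lambda{1+\lambda}\geq\frac45\lambda$ and $\frac\lambda{1-\lambda}\leq\frac43\lambda$ for $0\leq\lambda\leq\frac14$.

The first group is $(\mu,p_1,\bar q_1)$, with the form
\[
(\bar q_1-\mu)^2+w_1\bar q_1^2+(p_1-K\mu)^2-r_1p_1^2-\eps\mu^2 .
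\]
After completing the squares in $\bar q_1$ and $p_1$, the remaining coefficient of $\mu^2$ is at least $\bigl(\frac{16}5-\frac43\bigr)K^2r_1-4r_1>0$.

For $1\leq i<N$, the group $(\bar p_i,m_i,\bar m_i,p_{i+1},\bar q_{i+1})$ carries the $i$-th bracket of~\eqref{eq:Phi}, plus
\[
r_i\bar p_i^2-r_{i+1}p_{i+1}^2+w_{i+1}\bar q_{i+1}^2+4(r_i+w_i)\,m_i\bar m_i .
\]
Completing the squares in $\bar p_i$, $p_{i+1}$ and $\bar q_{i+1}$ leaves
\[
\Bigl(\frac{r_i}{1+r_i}-\frac{r_{i+1}}{1-r_{i+1}}\Bigr)m_i^2+4(r_i+w_i)\,m_i\bar m_i+\frac{w_{i+1}}{1+w_{i+1}}\,\bar m_i^2 .
\]
The two diagonal coefficients are at least $\frac7{15}r_i$ and $\frac45w_{i+1}$. Their product exceeds $\frac13r_iw_{i+1}>16w_i^2\geq4(r_i+w_i)^2$, so this form is positive definite.

The other forms are $(1-w_i)q_i^2$, $r_N\bar p_N^2$, $m_N^2+4(r_N+w_N)m_N\bar m_N+\bar m_N^2$, and $\xi_\alpha^2$ for $\alpha\in\A'$. All of them are positive definite.
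\end{proof}

\subsection{Degree analysis}

\begin{theorem}
\label{th:main}
There is an absolute constant $c>0$ with the following property. For all $n\geq13$ and even $d\geq6$, there is an integer $N\geq\binom{n+d}{d}^c$ such that, for every integer $\tau\geq1$, some non-negative polynomial $f$ of degree $d$ in $n$ variables, with integer coefficients of bit size $2\tau+\bigo(1)$, satisfies:

(i) $\Dint(f)\leq(\tau+6)^2\,4^N$; in particular, $f$ has a zero-free denominator;

(ii) the real zeros of $f$ form a line, and every denominator of $f$ which does not vanish identically on this line has degree at least $\tau^2\,4^N/3600-5$;

(iii) the quartic $h$ of Example~\ref{ex:F} is a denominator of $f$.
\end{theorem}
\begin{proof}
Take the chain of Lemma~\ref{th:long} and $K=2^\tau$. Define $\Phi$ by~\eqref{eq:Phi} and $f$ by~\eqref{eq:f}. Claim~(iii) and the description of the zeros were obtained after~\eqref{eq:f}. Propositions~\ref{th:L} and~\ref{th:lower}, with $\eps=2^{-\tau2^{N-1}}$, give the bound in~(ii). Propositions~\ref{th:U} and~\ref{th:upper}, with $\eps=2^{-(\tau+5)2^N}$, give $\Dint(f)\leq\bigl((\tau+5)2^N+4\bigr)^2$. This implies~(i), since $N\geq2$.

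It remains to bound the coefficients. Each $\xi_\alpha$ occurs in at most two squares of~\eqref{eq:Phi}. Hence $W(\Psi_Y+\Phi)$, as a polynomial in $Y$ and the $\xi_\alpha$, has integer coefficients of magnitude $\bigo(K^2)$. Each of its terms involves either $\xi_\alpha^2$ with $\alpha\in\A'$, or a product $\xi_\alpha\xi_\beta$ within two consecutive levels. In the latter case, $\alpha+\beta$ is the sum of at most three unordered pairs of $\A$, by the proofs of Lemmas~\ref{th:face} and~\ref{th:relations}. So at most three terms contribute to each coefficient of $g$. The coefficients of $t$ are equal to $1$.
\end{proof}

For instance, the sextics of Theorem~\ref{th:main} with $\tau=1$ have bounded coefficients, and the least degree of their zero-free denominators has order $2^{n/2}$. In general, a positive definite Gram matrix indexed by $\N^n_D$ gives at least $\binom{n+D}{n}$ squares. For $d\geq n$, the number of squares in any output of \hilbertsos{} on $f$ is thus at least doubly exponential in $n$. By contrast, \eqref{eq:quartic} and~\eqref{eq:Phi} give a certificate for $f$ with integer coefficients, whose size is polynomial in $\tau$ and $\binom{n+d}{d}$.

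\begin{remark}
The bounds on $\Dint$ also hold for some polynomials without real zeros. Homogenize $f$ with a new variable, and then set $X_1=1$. The result $\hat f$ has degree $d$ and satisfies $\hat f\geq1$ on $\R^n$, since the line of zeros is now at infinity. This operation only relabels the monomials which index the two Gram matrices, so $\Dint(\hat f)=\Dint(f)$.
\end{remark}

\section{Reznick's representations}
\label{sec:reznick}

Algorithm \reznicksos{} of \citet[Section~4.1]{MS} multiplies a form by increasing powers of the sum of the squared variables, until the product has a positive definite Gram matrix on half of its Newton polytope. For positive definite forms with coefficients of bit size $\tau$, it is shown there that the exponent is at most $2^{\tau d^{\bigo(n)}}$. The search also stops for some forms with real zeros, and we now show that this bound does not extend to them. We work in affine coordinates, where the multiplier is $(G+W)^D$.

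\begin{theorem}
\label{th:reznick}
Let $f$ be the polynomial built in Theorem~\ref{th:main}.

(i) For all large enough $D$, the multiplier $(G+W)^D$ is strictly feasible of order $D$ for $f$.

(ii) If $(G+W)^Df\in\Sigma$, then $D\geq2^{\tau2^{N-3}-1}-3$.
\end{theorem}
\begin{proof}
(i) By the Weierstrass theorem, Proposition~\ref{th:upper} applies with $R_2=1$ and some degree $\nu\geq1$. Proposition~\ref{th:lift} then gives $\eta,c>0$ such that
\[
W^\nu f\in\Sigma,\qquad(W^\nu+\eta G^\nu)f\succeq c\,E_\nu .
\]
We combine these two denominators as in the Basic Lemma of \citet{KMS}. The univariate polynomials $A_1:=v^\nu$ and $A_2:=v^\nu+\eta(1-v)^\nu$ are coprime, so $C_1A_1+C_2A_2=1$ for some $C_1,C_2\in\R[v]$. This identity is preserved when $(C_1,C_2)$ is replaced by $(C_1+\chi A_2,\,C_2-\chi A_1)$. For the continuous function $\chi=(C_2-C_1)/(A_1+A_2)$ on $[0,1]$, both new entries equal $1/(A_1+A_2)>0$. They stay positive on $[0,1]$ when $\chi$ is replaced by a close enough polynomial. We homogenize with respect to $u+v$. For all large $D$, this gives binary forms $B_1,B_2$ of degree $D-\nu$, positive on the segment of Lemma~\ref{th:binary}, such that
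\[
(u+v)^D=B_1(u,v)\,v^\nu+B_2(u,v)\,(v^\nu+\eta u^\nu).
\]
Substitute $(u,v)=(G,W)$ and multiply by $f$. By Lemma~\ref{th:binary}, there is $c'>0$ with
\[
(G+W)^Df\succeq c'(G+W)^{D-\nu}E_\nu\succeq c'E_D ,
\]
and Lemma~\ref{th:ED} applies.

(ii) Apply Proposition~\ref{th:lower} with $\eps=2^{-\tau2^{N-1}}$ and $\sigma=(G+W)^D$, so that $\omega=W^D$. Under the substitution $y=\tan(\theta/2)$, the function $J/W^{D+1}$ becomes a trigonometric polynomial $\varphi$ of degree at most $D+1$, and $s(y)$ becomes $\sin\theta$. By~\eqref{eq:approx}, one has $0\leq\varphi(\theta)-|\sin\theta|\leq4\sqrt\eps$. Let $j$ be the even element of $\{D+2,D+3\}$. Since $\varphi$ is orthogonal to $\cos j\theta$,
\[
\frac4{j^2-1}=\int_0^{2\pi}\bigl(\varphi(\theta)-|\sin\theta|\bigr)\cos j\theta\,d\theta\leq4\sqrt\eps\int_0^{2\pi}|\cos j\theta|\,d\theta=16\sqrt\eps .
\]
Hence $D+3\geq j\geq\frac12\eps^{-1/4}$, as claimed.
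\end{proof}

\section{Conclusion and perspectives}

The degree of zero-free denominators, and with it the parameter $D$ in the cost of \hilbertsos, depends on the bit size of the input and can be doubly exponential in the number of variables. On our examples, this cost disappears as soon as the denominator may vanish where the input does. This suggests combining exact rounding methods with a search over the support of the denominator.

Several questions remain. Our upper bounds concern only the families built here, and we do not know whether $\Dint(f)$, when finite, is always at most $\tau^{\bigo(1)}2^{d^{\bigo(n)}}$. Our constructions do not cover quartics, nor polynomials in fewer than five variables. Finally, they leave unchanged the gap between the known lower and upper bounds for unrestricted denominators.

\end{document}
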